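# Attainable convergence curves of Krylov trust-region subproblems with a given condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Lukšan, Matonoha and Vlček proved that the Lagrange multipliers of a trust-region subproblem restricted to growing Krylov subspaces never decrease. We determine which sequences of multipliers occur with a given condition number. For any sequence consisting of possibly some zeros followed by at least two increasing positive terms, a scalar recurrence defines a number $\Gamma$. Every subproblem with these multipliers, convex or not, whose optimally shifted Hessian is nonsingular, has shifted condition number at least $\Gamma/7$. Some strictly convex subproblem has exactly these multipliers and condition number at most $46\Gamma$. This yields error bounds and stagnation laws for the multipliers that are sharp in order. For positive definite Hessians we also find exactly the least condition number compatible with a prescribed sequence of function values, or of residual norms. All results concern unpreconditioned Krylov subspaces in exact arithmetic.

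**Keywords:** Trust-region subproblems, Lagrange multipliers, Krylov subspaces, Lanczos method, conjugate gradients, prescribed convergence.

## 1 Introduction

Consider the subproblem

$$\text{minimize}\quad Q(d)=\tfrac12 d^TBd+g^Td\quad\text{subject to}\quad \|d\|\le\Delta, \tag{1}$$

where $B$ is symmetric, $g\ne0$ and $\Delta>0$. A feasible vector $d_*$ solves (1) if and only if, for some $\lambda_*\ge0$,

$$(B+\lambda_*I)d_*=-g,\qquad B+\lambda_*I\succeq0,\qquad \lambda_*(\Delta-\|d_*\|)=0, \tag{2}$$

see [14]. We call (1) *regular* if $B+\lambda_*I\succ0$, which excludes only the hard case. We then write $\kappa_*=\kappa(B+\lambda_*I)$ for the spectral condition number.

Large subproblems are usually solved on the Krylov subspaces $\mathcal K_k=\mathrm{span}\{g,Bg,\dots,B^{k-1}g\}$. Let $n$ be the largest dimension that these subspaces reach. For $1\le k\le n$, let $d_k$ solve (1) on $\mathcal K_k$, let $\lambda_k$ be its multiplier, and put

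$$v_k=Q(d_k),\qquad \rho_k=\|(B+\lambda_kI)d_k+g\|.$$

We also set $d_0=0$, $\lambda_0=0$, $v_0=0$ and $\rho_0=\|g\|$. For a regular subproblem, $d_*\in\mathcal K_n$ and $\lambda_n=\lambda_*$.

The Steihaug-Toint method [16], [17] follows the vectors $d_k$ while they are interior. The method of Gould, Lucidi, Roma and Toint [6] continues along the boundary. The shifted Steihaug-Toint method of Lukšan, Matonoha and Vlček [11] computes $\lambda_k$ for a small $k$ and uses it as a shift in place of $\lambda_*$. It rests on the following result.

**Theorem 1** (see [11]) *The multipliers satisfy $\lambda_1\le\lambda_2\le\dots\le\lambda_n$.*

Cartis, Gould and Lange [2] proved an analogue for regularized quadratic functions. The speed of convergence has been studied by Zhang, Shen and Li [18], by Carmon and Duchi [1], who also give worst-case lower bounds, and by Jia and Wang [9] and Feng and Wu [3], who estimate $\lambda_*-\lambda_k$. These works bound the error at a given step. They do not decide whether a given curve can occur, or what an observed stagnation of the multipliers says about the remaining error.

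A second line of work prescribes whole curves. Hestenes and Stiefel [8] observed that the positive coefficients of the conjugate gradient (CG) method are unrestricted. Meurant [12] constructed systems with prescribed CG residual and error norms. Greenbaum, Pták and Strakoš [7] showed that GMRES can follow any nonincreasing curve with any nonzero eigenvalues. For symmetric matrices the spectrum does restrict the curve, and the problem is to describe this restriction.

In this paper we describe it in terms of the condition number.

- For regular subproblems with at least two positive multipliers, Theorem 2 gives the least $\kappa_*$ compatible with a sequence of multipliers, up to absolute factors. The matrix $B$ may be indefinite. Theorem 3 does the same for the norms of the CG iterates when $B\succ0$.
- Corollaries 4–6 give the consequences for convergence. For example, once the multipliers are positive, an early increment $\lambda_{k+1}-\lambda_k$ can be smaller than the remaining error by a factor of order $\kappa_*^2$, and by no more. If such a stall occurs two or three times, with the error halved in between, the largest common factor has order $\kappa_*^{4/3}$ or $\kappa_*^{8/7}$.
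- For $B\succ0$, Theorem 7 gives exactly the least $\kappa(B)$ compatible with a sequence of values $v_k$, or of residual norms $\rho_k$.

We are not aware of earlier characterizations of this kind. The classical tools that we use are the representation of a Jacobi matrix by a string of beads [5], the Hardy inequality of Kac and Krein [10] and Muckenhoupt [15], and the scaling theorem of Forsythe and Straus [4].

Section 2 characterizes the multipliers and Section 3 studies their convergence. Section 4 treats function values and residuals, and Section 5 contains concluding remarks.

## 2 Attainable Lagrange multipliers

The main theorem is preceded by five lemmas. The first two collect classical facts, the third compares different shifts, and the last two provide the two directions of the characterization.

Let $T_k$ be the Lanczos matrix of $B$ and $g$. It is a Jacobi matrix, that is, symmetric and tridiagonal, with diagonal $\alpha_1,\dots,\alpha_k$ and positive off-diagonal $\beta_1,\dots,\beta_{k-1}$. Its eigenvalues lie between the extreme eigenvalues of $B$. Put $\gamma=\|g\|$, $c_0=\gamma$ and $c_j=\gamma\beta_1\cdots\beta_j$. For $T_k+\lambda I\succ0$ we define the following functions of $\lambda$:

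$$\pi_k=\det(T_k+\lambda I),\qquad \omega_k=\pi_k/\pi_{k-1},\qquad \tau_k=\pi_k'/\pi_k=\mathrm{tr}\,(T_k+\lambda I)^{-1},$$

$$q_k=\gamma^2e_1^T(T_k+\lambda I)^{-1}e_1,\qquad N_k=-q_k'=\gamma^2\|(T_k+\lambda I)^{-1}e_1\|^2,$$

with $\pi_0=1$ and $\tau_0=q_0=N_0=0$. For $0\le j<n$, let

$$h_j=\frac{c_j^2}{\pi_j\pi_{j+1}},\qquad w_j=\frac{\pi_j^2}{c_j^2},\qquad W_j=\sum_{i=0}^jw_i,\qquad E_j=\sum_{i=j}^{n-1}h_i,$$

and let $E_n=0$. Thus $N_j$ and $1/w_j$ are the squared norms of the $j$-th CG iterate and residual for the system $(B+\lambda I)d=-g$.

**Lemma 1** *Let $T_k+\lambda I\succ0$. For $0\le j<k$,*

$$q_{j+1}-q_j=h_j,\qquad N_{j+1}-N_j=h_j(\tau_j+\tau_{j+1}),\qquad \tau_{j+1}-\tau_j=h_jW_j. \tag{3}$$

*Moreover, $\omega_{j+1}$ increases with $\lambda$, $\omega_{j+1}\le\alpha_{j+1}+\lambda$, and*

$$\tau_k^2=\sum_{j=0}^{k-1}w_j(N_k-N_j). \tag{4}$$

**Proof.** For $j\ge1$, Cramer's rule gives $\gamma\beta_j|e_j^T(T_j+\lambda I)^{-1}e_1|=c_j/\pi_j$. The formula for the inverse of a bordered matrix then gives $q_{j+1}-q_j=c_j^2/(\pi_j^2\omega_{j+1})=h_j$. The case $j=0$ is immediate. Differentiation yields the second identity.

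The recurrence $\pi_{j+1}=(\alpha_{j+1}+\lambda)\pi_j-\beta_j^2\pi_{j-1}$ gives the bound on $\omega_{j+1}$. By induction it also gives the Christoffel-Darboux formula $\pi_{j+1}'\pi_j-\pi_{j+1}\pi_j'=c_j^2W_j$, which is the third identity. In particular, $(\log\omega_{j+1})'=h_jW_j>0$.

Finally, (3) implies $\tau_{j+1}^2-\tau_j^2=W_j(N_{j+1}-N_j)$. Summation by parts gives (4). □

For positive vectors $h$ and $w$ indexed by $0,\dots,n-1$, let $A(h,w)$ be the Jacobi matrix with diagonal and off-diagonal entries

$$\frac1{w_j}\Big(\frac1{h_{j-1}}+\frac1{h_j}\Big)\qquad\text{and}\qquad\frac1{h_j\sqrt{w_jw_{j+1}}}, \tag{5}$$

where $1/h_{-1}=0$. Its Rayleigh quotient at the vector with components $(-1)^j\sqrt{w_j}f_j$ is

$$\frac{\sum_j(f_j-f_{j+1})^2/h_j}{\sum_jw_jf_j^2},\qquad f_n=0. \tag{6}$$

Hence $A(h,w)\succ0$.

**Lemma 2** *If $T_n+\lambda I\succ0$, then $T_n+\lambda I=A(h(\lambda),w(\lambda))$. Conversely, for any positive $h$ and $w$, the data $B=A(h,w)$, $g=w_0^{-1/2}e_1$ give $h(0)=h$ and $w(0)=w$. The smallest eigenvalue of $A(h,w)$ is at least $1/(4H)$, where $H=\max_kW_kE_k$.*

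**Proof.** Substituting the definitions into (5) gives the diagonal entries $\omega_{j+1}+\beta_j^2/\omega_j=\alpha_{j+1}+\lambda$, with the second term absent for $j=0$, and the off-diagonal entries $\beta_{j+1}$. Conversely, induction shows that the pivots of $A(h,w)$ are $\omega_{j+1}=1/(w_jh_j)$. Then $\omega_{j+1}^2/\beta_{j+1}^2=w_{j+1}/w_j$, which recovers first $w$ and then $h$.

The last assertion is the Hardy inequality [10], [15]. Since $\sum_{i\ge j}h_i/\sqrt{E_i}\le2\sqrt{E_j}$, the Cauchy-Schwarz inequality gives

$$f_j^2\le2\sqrt{E_j}\sum_{i\ge j}\frac{(f_i-f_{i+1})^2}{h_i}\sqrt{E_i}.$$

Multiply by $w_j$, sum over $j$, and use

$$\sum_{j\le i}w_j\sqrt{E_j}\le\sqrt H\sum_{j\le i}\frac{w_j}{\sqrt{W_j}}\le2\sqrt{HW_i}\le\frac{2H}{\sqrt{E_i}}.$$

It follows that (6) is at least $1/(4H)$. □

Let $\theta_i$ be the eigenvalues of $T_j$, $j\ge1$. Eigenvectors of a Jacobi matrix have nonzero first components, so $N_j(\lambda)=\sum_ia_i/(\theta_i+\lambda)^2$ with all $a_i>0$. Hence there is a unique $\mu_j$ with $T_j+\mu_jI\succ0$ and $N_j(\mu_j)=\Delta^2$. By (2), $\lambda_j=\max(\mu_j,0)$.

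By (3), $N_j(\mu_{j+1})<\Delta^2$, so $\mu_j<\mu_{j+1}$. Unless all multipliers vanish, they therefore have the form

$$\lambda_j=0\quad(j<m),\qquad 0<\lambda_m<\lambda_{m+1}<\dots<\lambda_n. \tag{7}$$

**Lemma 3** *Let $\varphi_j=w_j(\Delta^2-N_j)$. For $1\le j<n$, the function $\varphi_j(\lambda)/(\lambda-\mu_j)$ is positive and nondecreasing for $\lambda>\mu_j$.*

**Proof.** Since $\Delta^2=N_j(\mu_j)$,

$$\frac{\varphi_j(\lambda)}{\lambda-\mu_j}=\frac1{c_j^2}\sum_i\frac{a_i(2\theta_i+\mu_j+\lambda)}{(\theta_i+\mu_j)^2}\prod_{l\ne i}(\theta_l+\lambda)^2.$$

Every factor is positive and nondecreasing in $\lambda$. □

We now define the number which measures a curve.

**Algorithm 2.1** ***The number $\Gamma$ of a sequence $x_m<\dots<x_n$, where $0\le m<n$.***

**Step 1:** *Set $s_m=m$ and $R_{m-1}=0$. For $m\le k<n$, set $\delta_k=x_{k+1}-x_k$ and $z_k=x_n-x_k$. Set $z_n=0$.*

**Step 2:** *For $k=m,\dots,n-1$, compute*

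$$s_{k+1}=\tfrac12+\sqrt{\tfrac14+s_k^2+\delta_kR_{k-1}},\qquad R_k=R_{k-1}+\frac{s_{k+1}}{\delta_k}.$$

**Step 3:** *Set $S_k=\sqrt{s_k^2+R_kz_k}$ and $\Gamma=\max_{m\le k<n}(S_k-s_k)$.*

Step 2 implies

$$s_{k+1}^2=s_k^2+\delta_kR_k,\qquad s_k^2=m^2+\sum_{j=m}^{k-1}s_{j+1}\frac{x_k-x_j}{\delta_j}. \tag{8}$$

We have $s_k+1/2<s_{k+1}\le S_k\le s_n$, so $s_k\ge k/2$ and $\Gamma>1/2$. The number $\Gamma$ is unchanged by positive scaling of the sequence. It is the least positive number such that

$$R_kz_k\le\Gamma(\Gamma+2s_k),\qquad m\le k<n. \tag{9}$$

**Lemma 4** *Let the spectrum of $T_n+\lambda I$ lie in $[1/\kappa,1]$. Evaluate all functions at this $\lambda$ and put $D_k=N_n-N_k$. Let $x_m<\dots<x_n$, and suppose that there are numbers $t_k\ge\tau_k$, $m<k\le n$, such that*

$$t_k^2\ge m^2+\sum_{j=m}^{k-1}t_{j+1}\frac{x_k-x_j}{\delta_j},\qquad m<k\le n, \tag{10}$$

$$t_{j+1}\frac{z_k}{\delta_j}\le w_jD_k,\qquad m\le j\le k<n. \tag{11}$$

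*Then $\Gamma\le7\kappa$.*

**Proof.** (a) The last term of the sum in (10) is $t_k$. Comparing with (8), we obtain by induction $t_k^2-t_k\ge s_k^2-s_k\ge0$. Since $t_k>0$, it follows that $t_k\ge s_k$.

(b) Fix $k<n$ and put $f_j=\min(E_j,E_k)$ in (6). The numerator equals $E_k$, so

$$W_kE_k^2\le\sum_jw_jf_j^2\le\kappa E_k.$$

In particular, $W_kE_k\le\kappa$, which is the CG error bound of Meurant and Tichý [13]. By (3) and a change of the order of summation,

$$D_k=2\tau_kE_k+\sum_{l\ge k}h_lW_l(E_l+E_{l+1})=2\tau_kE_k+\sum_jw_jf_j^2\le E_k(2\tau_k+\kappa).$$

Since $h_l/E_l^2\le1/E_{l+1}-1/E_l$ for $l<k$, we also have

$$\sum_{j\le k}w_j(\tau_k-\tau_j)=\sum_{l<k}h_lW_l^2\le\kappa^2\sum_{l<k}\frac{h_l}{E_l^2}\le\frac{\kappa^2}{E_k}.$$

Together these estimates give

$$\sum_{j\le k}\frac{w_jD_k}{2\tau_j+\kappa}\le E_k\sum_{j\le k}w_j\Big(1+\frac{2(\tau_k-\tau_j)}\kappa\Big)\le3\kappa. \tag{12}$$

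(c) Let $m\le j\le k$. By (a) and $t_{j+1}\ge\tau_{j+1}\ge\tau_j$,

$$\frac{s_{j+1}}{t_{j+1}}\le\frac{2s_{j+1}+\kappa}{2t_{j+1}+\kappa}\le\frac{2S_k+\kappa}{2\tau_j+\kappa}.$$

Hence (11) and (12) imply

$$(S_k-s_k)S_k\le R_kz_k\le\sum_{j=m}^k\frac{s_{j+1}}{t_{j+1}}w_jD_k\le3\kappa(2S_k+\kappa).$$

If $S_k\ge3\kappa$, division by $S_k$ gives $S_k-s_k\le7\kappa$. If $S_k<3\kappa$, this inequality is trivial. □

**Lemma 5** *For every sequence $x_m<\dots<x_n$ there are positive vectors $\hat h$ and $\hat w$, indexed by $m,\dots,n-1$, with the following properties. The spectrum of $A(\hat h,\hat w)$ lies in $[1/(8\Gamma),4\sqrt2]$. The numbers defined by*

$$\hat\tau_m=m,\qquad\hat\tau_{j+1}=\hat\tau_j+\hat h_j\hat W_j,\qquad\hat W_j=\hat w_m+\dots+\hat w_j \tag{13}$$

*satisfy $\hat h_j(\hat\tau_j+\hat\tau_{j+1})=\delta_j$ for $m\le j<n$.*

**Proof.** Put $\sigma_j=s_{j+1}/\delta_j$, $\sigma_{m-1}=0$ and $\hat w_j=\sigma_{j-1}+\sigma_j$. Then $R_j\le\hat W_j\le2R_j$. Starting from $\hat\tau_m=m$, define

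$$\hat\tau_{j+1}=\sqrt{\hat\tau_j^2+\delta_j\hat W_j},\qquad\hat h_j=\frac{\delta_j}{\hat\tau_j+\hat\tau_{j+1}}.$$

Then (13) holds, and (8) gives $s_j\le\hat\tau_j\le\sqrt2s_j$. Thus $1/\hat h_j\le2\sqrt2\sigma_j$. The inequality $(f_j-f_{j+1})^2\le2f_j^2+2f_{j+1}^2$ now bounds (6) by $4\sqrt2$.

For the lower bound, fix $k$ and put $\xi_j=\sqrt{s_k^2+R_k(x_j-x_k)}$ for $j\ge k$. The numbers $R_j$ increase, so $\hat\tau_j\ge s_j\ge\xi_j$. Therefore

$$\sum_{j\ge k}\hat h_j\le\sum_{j\ge k}\frac{\delta_j}{\xi_j+\xi_{j+1}}=\sum_{j\ge k}\frac{\xi_{j+1}-\xi_j}{R_k}=\frac{S_k-s_k}{R_k}.$$

Hence $H\le2\Gamma$ in Lemma 2. □

We can now prove the main result.

**Theorem 2** *Let $\lambda_1,\dots,\lambda_n$ be any numbers of the form (7) with $1\le m<n$, and let $\Gamma$ be computed from $\lambda_m,\dots,\lambda_n$ by Algorithm 2.1.*

*(a) Every regular subproblem whose complete sequence of multipliers is $\lambda_1,\dots,\lambda_n$ satisfies*

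$$\kappa_*\ge\Gamma/7.$$

*(b) For every $\Delta>0$ there is a subproblem of order $n$ with exactly these multipliers such that $B\succ0$ and*

$$\kappa_*\le\kappa(B)\le46\,\Gamma.$$

**Proof.** (a) Dividing $B$ and $g$ by a positive number divides all multipliers by it. We may therefore assume that the spectrum of $B+\lambda_nI$ lies in $[1/\kappa_*,1]$. We verify the hypotheses of Lemma 4 for $\lambda=\lambda_n$, $x_k=\lambda_k$ and

$$t_k=\tau_k(\lambda_k),\qquad m\le k\le n.$$

The eigenvalues of $T_k+\lambda_kI$ lie in $(0,1]$, so $t_k\ge k$. Since $\tau_k$ decreases, $t_k\ge\tau_k(\lambda_n)$.

For $m\le j<n$, consider

$$\chi_j=w_j(N_{j+1}-N_j)=\frac{\tau_j+\tau_{j+1}}{\omega_{j+1}}.$$

By Lemma 1, $\chi_j$ decreases and $\omega_{j+1}(\lambda_{j+1})\le1$. Hence $\chi_j(\lambda_{j+1})\ge t_{j+1}$. Since $N_{j+1}(\lambda_{j+1})=\Delta^2$, we have $\varphi_j(\lambda_{j+1})=\chi_j(\lambda_{j+1})$. Lemma 3, with $\mu_j=\lambda_j$, now gives

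$$\varphi_j(\lambda_k)\ge\chi_j(\lambda_{j+1})\frac{\lambda_k-\lambda_j}{\delta_j}\ge t_{j+1}\frac{\lambda_k-\lambda_j}{\delta_j},\qquad m\le j<k\le n. \tag{14}$$

At $\lambda=\lambda_k$, identity (4) reads

$$t_k^2=\sum_{j=0}^{k-1}\varphi_j(\lambda_k).$$

The function $\varphi_0$ is constant, and $\varphi_1,\dots,\varphi_{m-1}$ increase on $[\lambda_m,\infty)$ by Lemma 3. Thus the terms with $j<m$ sum to at least $t_m^2\ge m^2$. Together with (14), this proves (10).

Now take $k=n$ in (14), and evaluate $w_j$ and $D_j$ at $\lambda_n$. Then $\varphi_j(\lambda_n)=w_jD_j$ and

$$\chi_j(\lambda_{j+1})\ge\chi_j(\lambda_n)=w_j(D_j-D_{j+1}).$$

The first inequality in (14) gives $\delta_j/z_j\ge1-D_{j+1}/D_j$, that is,

$$\frac{z_{j+1}}{z_j}\le\frac{D_{j+1}}{D_j}.$$

Consequently $z_k/z_j\le D_k/D_j$ for $m\le j\le k<n$. By (14) we also have $t_{j+1}z_j/\delta_j\le w_jD_j$. The product of the last two inequalities is (11), and Lemma 4 gives $\Gamma\le7\kappa_*$.

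(b) We couple the matrix of Lemma 5 weakly to a leading block, and then correct it so that the multipliers are matched exactly.

Let $L$ be a Jacobi matrix of order $m$ with $\mathrm{tr}\,L^{-1}=m$ and spectrum in $[1/3,3]$. A suitable multiple of the matrix with diagonal $1$ and off-diagonal $1/4$ has these properties. By Lemma 2, $L$ is represented by pairs $(h_j,w_j)$, $j<m$, with $w_0=1$.

Take $\hat h$ and $\hat w$ from Lemma 5. For $\varepsilon>0$ and $\eta$ near $\hat h$, append the pairs $(\varepsilon\eta_j,\hat w_j/\varepsilon)$, $m\le j<n$. Call the resulting matrix $A_{\varepsilon,\eta}$. By (5), its diagonal entries and squared off-diagonal entries extend smoothly through $\varepsilon=0$, and

$$A_{0,\eta}=\mathrm{diag}\big(L,A(\eta,\hat w)\big).$$

In the rest of the proof, $N_k$ and $\tau_k$ refer to the matrix $A_{\varepsilon,\eta}$ and the vector $e_1$. They are rational in $\lambda$, the diagonal entries and the squared off-diagonal entries. Hence they are smooth near $(\lambda,\varepsilon,\eta)=(0,0,\hat h)$. The function $N_m$ depends only on $L$, and $N_k=N_m$ for $k\ge m$ when $\varepsilon=0$.

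Put $G=-N_m'(0)>0$ and

$$F_k(\varepsilon,\eta)=\frac{N_k(-\varepsilon z_k/G)-N_n(0)}{\varepsilon},\qquad m\le k\le n.$$

Note that $F_n=0$. The numerator vanishes at $\varepsilon=0$, so $F_k$ extends smoothly there. At $\lambda=0$ we have $\tau_m=m$, and (3) gives, for $j,k\ge m$,

$$N_n-N_k=\varepsilon\sum_{j\ge k}\eta_j(\tau_j+\tau_{j+1}),\qquad\tau_{j+1}-\tau_j=\eta_j(\varepsilon W_{m-1}+\hat W_j).$$

It follows that

$$F_k(0,\eta)=z_k-\sum_{j\ge k}\eta_j\big(\hat\tau_j(\eta)+\hat\tau_{j+1}(\eta)\big),$$

where $\hat\tau_j(\eta)$ is defined by (13) with $\eta$ in place of $\hat h$. By Lemma 5, $F_k(0,\hat h)=0$.

The difference $F_k(0,\eta)-F_{k+1}(0,\eta)$ depends only on $\eta_m,\dots,\eta_k$. Its derivative with respect to $\eta_k$ is $-2\hat\tau_{k+1}(\eta)\ne0$. Thus the Jacobian of $(F_m,\dots,F_{n-1})$ with respect to $\eta$ is nonsingular. The implicit function theorem gives $\eta(\varepsilon)\to\hat h$ such that all $F_k(\varepsilon,\eta(\varepsilon))$ vanish.

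For small $\varepsilon>0$, set

$$B=\frac G\varepsilon A_{\varepsilon,\eta(\varepsilon)}-\lambda_nI,\qquad g=\gamma e_1,$$

where $\gamma>0$ is chosen so that $\|(B+\lambda_nI)^{-1}g\|=\Delta$. Then $B\succ0$, and the equations $F_k=0$ say that $\mu_k=\lambda_k$ for $m\le k\le n$.

If $m>1$, then $N_{m-1}(0)<N_m(0)\le N_n(0)$. Hence $N_{m-1}(-c)<N_n(0)$ for some $c\in(0,1/3)$ independent of $\varepsilon$. Therefore $\mu_{m-1}<\lambda_n-cG/\varepsilon<0$ for small $\varepsilon$, and the first $m-1$ multipliers vanish.

Finally, $\kappa(B)\to\kappa(A_{0,\hat h})$ as $\varepsilon\to0$. Since $\Gamma>1/2$, both blocks of $A_{0,\hat h}$ have their spectra in $[1/(8\Gamma),4\sqrt2]$. The limit is thus at most $32\sqrt2\,\Gamma<46\,\Gamma$. The inequality $\kappa_*\le\kappa(B)$ follows from $\lambda_n>0$. □

Without a bound on the condition number, Theorem 2 shows that (7) is the only restriction. With such a bound, it shows that every sequence of this form produced by a regular indefinite subproblem is also produced by a strictly convex one, at the price of an absolute factor in $\kappa_*$.

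The same number describes the interior phase, where the norms $\|d_k\|$ increase [16].

**Theorem 3** *Let $0=x_0<x_1<\dots<x_n$, and compute $\Gamma$ with $m=0$. If $B\succ0$ and the CG iterates for $Bd=-g$, started from zero and ending at step $n$, have squared norms $x_k$, then $\kappa(B)\ge\Gamma/7$. Some system with these norms has $\kappa(B)\le46\,\Gamma$.*

**Proof.** Scale $B$ and $g$ so that $\|B\|=1$, and take $\lambda=0$ and $t_k=\tau_k$. Then $z_k=D_k$ and $w_j\delta_j=(\tau_j+\tau_{j+1})/\omega_{j+1}\ge t_{j+1}$. This gives (11) and, by (4), also (10). Lemma 4 proves the first assertion. For the second, take $B=A(\hat h,\hat w)$ from Lemma 5 and $g=\hat w_0^{-1/2}e_1$, and use Lemma 2 and (3). □

## 3 Convergence of the multipliers

We first ask what the multipliers computed so far say about $\lambda_*$. For $k\ge m$ and $K>0$, define

$$U_k(K)=\min_{m\le j\le k}\Big(\lambda_j+\frac{K(K+2s_j)}{R_j}\Big).$$

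Apart from $K$, this number depends only on $\lambda_1,\dots,\lambda_{k+1}$. The next result shows that it is the best upper bound based on these multipliers and the condition number, up to an absolute factor in the latter.

**Corollary 4** *A regular subproblem satisfies $\lambda_*\le U_k(7\kappa_*)$ for $m\le k<n$. Conversely, let $\lambda_1,\dots,\lambda_{k+1}$ have the form (7) with $m\le k$, and let $U_k(K)>\lambda_{k+1}$. Then some strictly convex subproblem with $\kappa_*\le46(K+1)$ has these first $k+1$ multipliers and $\lambda_*=U_k(K)$.*

**Proof.** The first assertion follows from (9) and Theorem 2(a). For the second, append $\lambda_{k+2}=U_k(K)$ and take $n=k+2$. Then $S_j-s_j\le K$ for $j\le k$, and

$$S_{k+1}=s_{k+2}=\tfrac12+\sqrt{\tfrac14+S_k^2}\le1+s_k+K.$$

Thus $\Gamma\le K+1$, and Theorem 2(b) applies. □

Next we determine how little the multipliers can move in $\nu$ consecutive steps.

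**Corollary 5** *Let $\kappa>1$, and let $k,\nu\ge1$ be integers. Over all regular subproblems with $\kappa_*\le\kappa$, $\lambda_k>0$ and $n\ge k+\nu$,*

$$\sup\frac{\lambda_*-\lambda_k}{\lambda_{k+\nu}-\lambda_k}\ \asymp\ 1+\frac\kappa{\nu^2}+\frac{\kappa^2}{\nu^2(k+\nu^2)}, \tag{15}$$

*where $\asymp$ means equality up to absolute positive factors.*

**Proof.** (a) Put $l=k+\nu-1$, $\delta=\lambda_{k+\nu}-\lambda_k$ and $Y=\delta R_l$. The Cauchy-Schwarz inequality gives

$$Y\ge s_k\,\delta\sum_{j=k}^l\frac1{\delta_j}\ge s_k\nu^2\ge\frac{k\nu^2}2.$$

Let $\xi_j=\sqrt{s_j^2-s_k^2}$ and $r_j=R_j/R_l$. For $k\le j\le l$, relation (8) gives $\delta_jR_j\le2s_{j+1}(\xi_{j+1}-\xi_j)$ and $\xi_{j+1}^2\le Yr_j$. Hence

$$1=\frac{\delta_j(R_j-R_{j-1})}{s_{j+1}}\le2(\xi_{j+1}-\xi_j)\frac{r_j-r_{j-1}}{r_j}\le2Y^{1/4}\,\frac{\xi_{j+1}-\xi_j}{\xi_{j+1}^{1/2}}\cdot\frac{r_j-r_{j-1}}{r_j^{3/4}}.$$

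By comparison with integrals, the last two fractions sum over $j$ to at most $2Y^{1/4}$ and $4$, respectively. Taking square roots, summing and applying the Cauchy-Schwarz inequality, we obtain $\nu^2\le16\sqrt Y$.

Therefore $Y\ge\nu^2(k+\nu^2)/258$ and $s_l\le s_k+\sqrt Y\le17Y/\nu^2$. Corollary 4 gives

$$\frac{\lambda_*-\lambda_k}\delta\le1+\frac{7\kappa(7\kappa+2s_l)}Y,$$

which proves the upper bound.

(b) Take $m=k$ and $\lambda_{k+i}=1+i$ for $0\le i\le\nu$. By (8), $s_{k+i}^2\le k^2+i^2s_{k+i}$, so $s_{k+i}\le k+i^2$.

For $j=k+i-1$ with $1\le i\le\nu$, we have $R_j\le is_{j+1}$. Hence (8) and $s_j\ge i/2$ give $s_{j+1}\le s_j+i\le3s_j$. It follows that

$$\frac{U_l(K)-\lambda_k}\nu\ge X,\qquad\text{where}\quad X=\frac{K^2}{\nu^2(k+\nu^2)}+\frac{2K}{3\nu^2}.$$

If $\kappa\ge92$, choose $K=\kappa/46-1\ge\kappa/92$. If also $X>1$, Corollary 4 supplies a subproblem whose ratio in (15) is at least $X$.

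In the remaining cases, the right-hand side of (15) is bounded by an absolute constant, while the ratio is always at least one. The class is nonempty: take a Jacobi matrix of order $k+\nu$ with spectrum in $[1,\kappa]$, $g=e_1$ and a small radius. □

With $\nu=\lceil\sqrt{\kappa_*}\,\rceil$, relation (15) shows that the error falls by an absolute factor in every window of that length after the multipliers have become positive. With $\nu=1$, the worst ratio has order $\kappa+\kappa^2/k$. For the five Lanczos steps used in [11], the last observed increment can therefore understate the error by a factor of order $\kappa^2$.

Bounds for single windows do not describe the whole curve, because one stall limits the depth of later ones. For $m\le j<n$, call step $j$ a *stall of depth $P$* if

$$\lambda_{j+1}-\lambda_j\le(\lambda_*-\lambda_j)/P.$$

**Corollary 6** *Let $P\ge4$ and $r\ge1$. Suppose that a regular subproblem has stalls of depth $P$ at steps $j_1<\dots<j_r$, and that $\lambda_*-\lambda_{j_{i+1}}\le(\lambda_*-\lambda_{j_i})/2$ for $i<r$. Then*

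$$\kappa_*\ge\tfrac1{21}P^{1-2^{-r}}.$$

*Some strictly convex subproblem with such stalls has $\kappa_*\le C_rP^{1-2^{-r}}$, where $C_r$ depends only on $r$.*

**Proof.** At a stall, $R_jz_j\ge s_jP$. Thus (8) gives $s_{j_{i+1}}^2\ge s_{j_i}P/2$. Since $s_{j_1}\ge1$, the number $s=s_{j_r}$ is at least $P^{1-2^{1-r}}/2$. By (9), $\Gamma(\Gamma+2s)\ge sP$, so

$$\Gamma\ge\min\big(\sqrt{sP/3},\,P/3\big)\ge P^{1-2^{-r}}/3.$$

Theorem 2(a) proves the first assertion.

For the second, take $m=1$, $n=2r+1$ and $\lambda_n=2$. Prescribe the errors

$$z_{2i-1}=2^{1-i},\qquad z_{2i}=(1-1/P)z_{2i-1},\qquad1\le i\le r.$$

In (8), the ratio $(\lambda_k-\lambda_j)/\delta_j$ is at most $P$ for odd $j$ and at most $3$ for even $j$. It equals $1$ for $j=k-1$. Hence

$$s_k^2\le1+rPs_{2i}+3ns_k,\qquad1\le i\le r,\quad k\le\min(2i+2,n).$$

Starting from $s_2<2$, induction gives $s_n=O(P^{1-2^{-r}})$, with a constant depending only on $r$. Since $\Gamma\le s_n$, Theorem 2(b) completes the proof. □

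## 4 Attainable function values and residuals

For positive definite $B$, the other two usual measures of progress can be characterized with no loss in the constants.

Given a positive vector $u=(u_0,\dots,u_{n-1})$, put

$$p_0=1,\qquad p_j=\frac{u_{j-1}}{u_{j-1}+u_j},\quad1\le j<n.$$

Let $J(u)$ be the Jacobi matrix of order $n$ with zero diagonal and off-diagonal entries $\sqrt{p_{j-1}(1-p_j)}$, $1\le j<n$. By (5), $I+J(u)=A(u,w)$ for $w_j=1/u_{j-1}+1/u_j$, where $1/u_{-1}=0$. The spectrum of $J(u)$ is symmetric about zero. Hence $\|J(u)\|<1$, and we can define

$$\Theta(u)=\kappa\big(I+J(u)\big)=\frac{1+\|J(u)\|}{1-\|J(u)\|}.$$

**Lemma 6** *Let $u$, $\tilde u$ and $w$ be positive vectors of length $n$.*

*(a) $\kappa(A(u,w))\ge\Theta(u)$.*

*(b) If $\tilde u_j/\tilde u_{j-1}\le u_j/u_{j-1}$ for $1\le j<n$, then $\Theta(\tilde u)\le\Theta(u)$.*

*(c) The matrices $A(u,w)$ and $A(w^{\rm rev},u^{\rm rev})$ have the same eigenvalues, where "rev" reverses the order of the components.*

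**Proof.** (a) This is the argument of Forsythe and Straus [4]. Let $C$ and $M$ be the matrices of the numerator and denominator of (6) for $h=u$, and let $D$ be the diagonal part of $C$. Let $a$ and $b$ be the extreme eigenvalues of $A(u,w)$, so that $aM\preceq C\preceq bM$.

Changing the sign of every second variable turns $C$ into $2D-C$ and preserves $M$. Hence $2D-C\preceq bM\preceq(b/a)C$. The smallest eigenvalue $1-\|J(u)\|$ of $D^{-1}C$ is therefore at least $2/(1+b/a)$. This is equivalent to $\Theta(u)\le b/a$.

(b) We may assume $n\ge2$. The matrix $\Pi(u)=I-D^{-1}C$ is nonnegative and irreducible, with spectral radius $\zeta=\|J(u)\|<1$. It acts by

$$(\Pi(u)f)_j=p_jf_{j+1}+(1-p_j)f_{j-1},\qquad f_n=0,$$

where the second term is absent for $j=0$. Its positive Perron vector $f$ satisfies $f_1=\zeta f_0$ and

$$p_j(f_j-f_{j+1})=(1-\zeta)f_j+(1-p_j)(f_{j-1}-f_j).$$

Thus $f$ is decreasing. The hypothesis gives $\tilde p_j\ge p_j$, so $\Pi(\tilde u)f\le\Pi(u)f=\zeta f$ componentwise. Since $f>0$, the spectral radius of $\Pi(\tilde u)$ is at most $\zeta$.

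(c) By (5), $A(u,w)=V^TV$, where $V$ is upper bidiagonal with diagonal $(u_jw_j)^{-1/2}$ and superdiagonal $(u_jw_{j+1})^{-1/2}$. The corresponding factor of $A(w^{\rm rev},u^{\rm rev})$ is $V^T$ with its rows and columns reversed. It has the same singular values. □

**Theorem 7** *Consider all subproblems (1) with $B\succ0$, arbitrary radius and largest Krylov dimension $n$.*

*(a) Let $0=v_0>v_1>\dots>v_n$. The least $\kappa(B)$ for which these are the function values is*

$$\Theta(v_0-v_1,\,v_1-v_2,\,\dots,\,v_{n-1}-v_n).$$

*(b) Let $\rho_0,\dots,\rho_{n-1}>0$. The least $\kappa(B)$ for which these are the residual norms is*

$$\Theta(\rho_{n-1}^{-2},\,\rho_{n-2}^{-2},\,\dots,\,\rho_0^{-2}).$$

*Both minima are attained by subproblems with an inactive constraint.*

**Proof.** Since $B\succ0$, all functions of Section 2 are defined for $\lambda\ge0$. By Lemma 2, $\kappa(B)\ge\kappa(A(h(0),w(0)))$.

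(a) Put $u_j=v_j-v_{j+1}$ and $\Psi_k(\lambda)=-(q_k(\lambda)+\lambda\Delta^2)/2$. The derivative $(N_k-\Delta^2)/2$ is nonincreasing, so $\Psi_k$ attains its maximum over $\lambda\ge0$ at $\lambda_k$. By (2), this maximum is $v_k$. Since $\Psi_j-\Psi_{j+1}=h_j/2$, we have, for $1\le j<n$,

$$u_j\le\Psi_j(\lambda_j)-\Psi_{j+1}(\lambda_j)=\tfrac12h_j(\lambda_j),$$

$$u_{j-1}\ge\Psi_{j-1}(\lambda_j)-\Psi_j(\lambda_j)=\tfrac12h_{j-1}(\lambda_j).$$

The ratio $h_j/h_{j-1}=\beta_j^2/(\omega_j\omega_{j+1})$ decreases with $\lambda$. Hence

$$\frac{u_j}{u_{j-1}}\le\frac{h_j(0)}{h_{j-1}(0)}.$$

Lemma 6(a) and (b) give $\Theta(u)\le\Theta(h(0))\le\kappa(B)$.

Conversely, take $h=2u$ and $w_j=1/h_{j-1}+1/h_j$. Let $B=A(h,w)=I+J(u)$, $g=w_0^{-1/2}e_1$ and $\Delta>\|B^{-1}g\|$. All multipliers vanish, and the function values are $-q_k(0)/2=v_k$.

(b) We have $\rho_j^{-2}=w_j(\lambda_j)$. Since $w_{j-1}$ is nondecreasing and $\lambda_{j-1}\le\lambda_j$,

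$$\frac{\rho_j^2}{\rho_{j-1}^2}\le\frac{w_{j-1}(\lambda_j)}{w_j(\lambda_j)}=\frac{\beta_j^2}{\omega_j(\lambda_j)^2}\le\frac{w_{j-1}(0)}{w_j(0)}.$$

Put $u=(\rho_{n-1}^{-2},\dots,\rho_0^{-2})$. The three parts of Lemma 6 give $\Theta(u)\le\Theta(w(0)^{\rm rev})\le\kappa(B)$.

Conversely, choose $\tilde w$ with $A(u,\tilde w)=I+J(u)$. Take $B=A(\tilde w^{\rm rev},u^{\rm rev})$, $g=\rho_0e_1$ and $\Delta>\|B^{-1}g\|$. Lemma 2 gives the prescribed residual norms, and Lemma 6(c) gives $\kappa(B)=\Theta(u)$. □

For $n=2$, part (a) is the Kantorovich inequality. For longer curves it is stronger than the classical Chebyshev bounds, even when these are imposed on every window.

As an example, consider $n$ equal decrements. Then $p_j=1/2$ for $j\ge1$, the Perron vector is $f_j=\cos(j\pi/(2n))$, and the least condition number is $\cot^2(\pi/(4n))$. For $n=3$ it equals $7+4\sqrt3\approx13.93$, and the errors $v_k-v_3$ are proportional to $3,2,1,0$. Yet these errors satisfy the Chebyshev bounds for $\kappa=13$, whose one-step and two-step factors are $36/49$ and $324/961$.

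## 5 Conclusion

Outside the hard case, the recurrence of Algorithm 2.1 contains every restriction that the condition number places on a sequence of Krylov multipliers with at least two positive terms, up to an absolute factor in that condition number. It gives the converse of the monotonicity theorem of [11] and shows how much the observed multipliers reveal about the optimal shift. For strictly convex subproblems, the attainable function values and the attainable residual norms are each described exactly by one tridiagonal eigenvalue problem. They are the same curves that the unconstrained CG method can produce with the same bound on $\kappa(B)$.

The constants $7$ and $46$ have not been optimized, and we do not have an exact formula in Theorem 2. Theorem 7 requires $B\succ0$, and we have not characterized function values or residuals for indefinite matrices. Each theorem prescribes one curve at a time and assumes exact arithmetic.
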